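# The Depth of Bethe-Kikuchi Singularities: a Sharp Bound on Linear Hypergraphs and its Failure on Simplicial Complexes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The polytope of positive consistent beliefs on a hypergraph is stratified by the corank of linearized belief diffusion. We determine how deep this stratification can go. Suppose that factors contain at most $s$ variables and that two factors share at most one. Then the corank and the Morse index of the Bethe free energy add up to less than $\frac{s-1}{2s-1}\sum_i(|E_i|-1)$, for arbitrary finite alphabets $E_i$. The constant is optimal for every $s\ge2$, even for the corank alone, and binary variables suffice when $s$ is even. The examples are built from the middle coboundary map of a simplex. On the complete graph of $n$ binary variables, the non-empty strata are exactly those of corank at most $\lfloor (n-1)/3\rfloor$. On simplicial complexes of growing dimension, by contrast, the corank can be a fraction $1-o(1)$ of the dimension of the whole polytope.

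## I. INTRODUCTION

Bethe-Kikuchi approximations replace a Gibbs state by local beliefs that agree on overlaps. These beliefs form a convex polytope $\Gamma_0$, and the critical points of a free energy on $\Gamma_0$ are the fixed points of generalized belief propagation [2]. Peltre [1] describes them as the intersection points of two manifolds, one expressing conservation of energy and the other consistency. A belief $p$ is *singular* when the two manifolds are tangent there. The dimension $\operatorname{cork}_p$ of the tangency counts the neutral modes of belief diffusion at fixed total energy. It splits $\Gamma_0$ into strata
$$\Sigma_k=\{p\in\Gamma_0:\operatorname{cork}_p=k\}.$$

In [1] the singular beliefs are described by a polynomial whose degree, on a graph of binary variables, is twice the number of edges. That description does not say which strata are non-empty. We therefore ask how many modes can become critical at once.

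The answer depends on how regions overlap. When two factors share at most one variable, fewer than half of the single-variable modes can be neutral or unstable, whatever the couplings, degrees and alphabets. We find the optimal fraction for every factor size. When larger overlaps are allowed, almost every direction of $\Gamma_0$ can be neutral.

### *A. Related work*

Watanabe and Fukumizu [3, 4] related the Hessian of the Bethe free energy to a graph zeta function. They showed that on a connected graph this free energy is convex only when there is at most one cycle. The matrix $M_p$ used below comes from their work. Loh and Wibisono [5] give convexity conditions for general region graphs. These results concern the presence of bad directions rather than their number.

The closest bounds on that number that we know are Watanabe's. For scalar Gaussian beliefs on a connected simple graph, index plus nullity is at most the number of vertices one must delete to leave at most one cycle in each component [7, Theorem 4(c)]. The positivity property behind this also holds for binary variables [6, §2.1]. The bound is strong on graphs with few cycles, but it gives $n-3$ on the complete graph, where we obtain the exact value $\lfloor(n-1)/3\rfloor$. With uniform weights, $M_p$ is the Bethe Hessian of community detection [8], whose negative eigenvalues have been counted on random graphs [9]. See [10] for a hypergraph version.

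Our strategy is to rescale a subspace and then compare second moments. It is borrowed from Forster [11] and from rank bounds for design matrices [12, 13, 14]. The fraction $\frac{s-1}{2s-1}$ also results from [14] for the kernel of a matrix with $s$ non-zero entries in each row and column, when two columns meet in at most one row. Here, however, the form is indefinite and the degrees are unrestricted.

Two further ideas come from elsewhere. The rescaling is Lewis's change of density [15], in a matrix form close to [16]. Proposition 5 starts from the square-root measurement of quantum state discrimination [17]. It may be read as a weighted error bound for that measurement, with the optimal constant $\frac{s-1}{s}$.

### *B. Methods and Results*

The main technical step is a trace inequality for positive matrices with $s\times s$ blocks (Lemma 4). Equality holds in it for the Gram matrix of a regular simplex, which suggests the extremal examples. The sections are arranged as follows.

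- II. SINGULAR BELIEFS identifies the corank with the nullity of a Hessian, and reduces that Hessian to a matrix indexed by the variables.
- III. LINEAR HYPERGRAPHS proves the upper bound, Theorem A.
- IV. EXTREMAL BELIEFS shows that its constant is optimal (Theorem B) and finds all possible signatures on complete graphs of binary variables (Theorem C). It also shows that the root multiplicities used in [1] can exceed the corank.
- V. GENERAL REGIONS shows that, for binary variables and regions of size at most $s$, the least possible fraction of positive directions decays exponentially in $s$ (Theorem D).

The proof of the trace inequality is given in the appendix.

### *C. Notations*

Let $\Omega$ be a non-empty finite set of variables, with finite alphabets $E_i$ of size at least 2, and let $E_a=\prod_{i\in a}E_i$. A hypergraph $K\subseteq\mathcal P(\Omega)$ is assumed closed under intersection and to contain $\varnothing$. Its Bethe-Kikuchi coefficients are defined by
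$$\sum_{a\supseteq b}c_a=1\qquad\text{for all }b\in K.$$
A point of $\Gamma_0$ is a family $p=(p_a)_{a\in K}$ of strictly positive probability laws on the $E_a$, compatible under marginalization.

Operators act on finite-dimensional real Euclidean spaces. We write $\preceq$ for the positive semidefinite order, and $\|A\|$ for the Frobenius norm of an operator. On a direct sum $\bigoplus_iV_i$, the block-diagonal part of $A$ is $A^{\rm d}$, and $A^{\rm o}=A-A^{\rm d}$. We will often use that $\operatorname{tr}(BA)=\operatorname{tr}(BA^{\rm d})$ when $B$ is block-diagonal.

## II. SINGULAR BELIEFS

### *A. The corank as a nullity*

We recall the setting of [1]. Potentials $v\in C_0=\prod_{a\in K}\mathbb R^{E_a}$ define local energies $(\zeta v)_a=\sum_{b\subseteq a}v_b$ and beliefs $\rho(\zeta v)_a\propto e^{-(\zeta v)_a}$. Let $\operatorname{Ker}d\subseteq C_0^*$ be the space of compatible families of signed measures, and let $\delta C_1\subseteq C_0$ be its annihilator. The Gauss theorem of [1] states that
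$$\delta C_1=\Big\{u\in C_0:\ \sum_{a\in K}u_a=0\text{ as a function on }E_\Omega\Big\}.\tag{1}$$
For $p=\rho(\zeta v)\in\Gamma_0$, put $\mathcal B_v=\rho\zeta(v+\delta C_1)$. The corank is defined by
$$\operatorname{cork}_p=\dim(\operatorname{Ker}d\cap T_p\mathcal B_v).$$

The Bethe-Kikuchi free energy at temperature 1 is a linear function of $p$ plus $\sum_ac_a\sum_{x_a}p_a\ln p_a$. Its Hessian on $T_p\Gamma_0$ is therefore
$$Q_p(\dot p)=\sum_{a\in K}c_a\sum_{x_a}\frac{\dot p_a(x_a)^2}{p_a(x_a)}.\tag{2}$$
Let $\operatorname{ind}_p$ be the number of negative eigenvalues of $Q_p$. Every $p\in\Gamma_0$ is critical for the local energies $-\ln p_a$, so statements about $\Gamma_0$ are statements about the fixed points of all positive models on $K$.

**Lemma 1.** *The nullity of $Q_p$ is $\operatorname{cork}_p$.*

*Proof.* Write $\dot p\in T_p\Gamma_0$ as $\dot p_a=p_aw_a$, with $w_a$ centred under $p_a$. Let $\mathbb R^K\subseteq C_0$ denote the local constants.

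The vector $\dot p$ is tangent to $\mathcal B_v$ exactly when $w\in\zeta(\delta C_1)+\mathbb R^K$. The map $\zeta$ is invertible, $\sum_ac_a(\zeta u)_a=\sum_bu_b$, and $\sum_ac_a=1$. By (1), the condition thus says that $\sum_ac_aw_a$ is constant on $E_\Omega$.

The vector $\dot p$ lies in the radical of $Q_p$ exactly when $(c_aw_a)_a$ annihilates $T_p\Gamma_0$, that is, when it belongs to $\delta C_1+\mathbb R^K$. By (1), this is the same condition. ∎

### *B. Reduction to the variables*

**Definition 2.** The hypergraph $K$ is *linear* if it consists of $\varnothing$, all singletons, and a family $F$ of *factors* of size at least 2, any two of which share at most one variable.

This includes simple graphs and, more generally, factor graphs without 4-cycles. One has $c_a=1$ for $a\in F$ and $c_i=1-\deg i$.

Fix $p\in\Gamma_0$. Let $V_i\subseteq L^2(p_i)$ be the space of centred functions, and set
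$$V=\bigoplus_{i\in\Omega}V_i,\qquad V_a=\bigoplus_{i\in a}V_i,\qquad D=\dim V=\sum_{i\in\Omega}(|E_i|-1).$$
The *correlation operator* $R_a$ of a factor is the symmetric operator on $V_a$ given by
$$\langle y,R_ay\rangle=\mathbb E_{p_a}\Big[\Big(\sum_{i\in a}y_i\Big)^2\Big].$$
It satisfies $R_a^{\rm d}=I$, and $R_a\succ0$ because $p_a$ has full support. Extending operators on $V_a$ by zero, define
$$M_p=I+\sum_{a\in F}(R_a^{-1}-I_{V_a}).\tag{3}$$

**Lemma 3** (cf. [3, 4]). *If $K$ is linear, then $Q_p$ is congruent to the direct sum of $M_p$ and a positive definite form. Hence $M_p$ has nullity $\operatorname{cork}_p$ and index $\operatorname{ind}_p$.*

*Proof.* A tangent vector consists of $w=(w_i)\in V$ and centred functions $w_a$, for $a\in F$, such that $\mathbb E_{p_a}[w_a\,|\,x_i]=w_i$ for $i\in a$. Write $w_a=\sum_{i\in a}y_i+w_a^\perp$, where $y\in V_a$ and $w_a^\perp$ is orthogonal to all functions of a single variable. The constraints read $R_ay=w|_a$ and leave $w_a^\perp$ free. Then
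$$\mathbb E_{p_a}[w_a^2]=\langle w|_a,R_a^{-1}w|_a\rangle+\mathbb E_{p_a}[(w_a^\perp)^2].$$
Substituting in (2) gives $Q_p=\langle w,M_pw\rangle+\sum_{a\in F}\mathbb E_{p_a}[(w_a^\perp)^2]$. ∎

## III. LINEAR HYPERGRAPHS

**Theorem A.** *Let $s\ge2$, and let $K$ be a linear hypergraph whose factors have at most $s$ variables. Then every $p\in\Gamma_0$ satisfies*
$$\operatorname{ind}_p+\operatorname{cork}_p<\frac{s-1}{2s-1}\,D.$$

Throughout the proof we write $\kappa=\frac{s-1}{s}$. Given a large subspace $U$, we will construct $W\succeq0$ with range $U$ and $\operatorname{tr}(M_pW)>0$. This requires a bound on the negative contribution of each factor, and a choice of $W$ for which these bounds add up.

### *A. The contribution of one factor*

In this subsection, operators act on a direct sum of at most $s$ spaces.

**Lemma 4.** *Let $G\succeq0$ be such that $P=(G^2)^{\rm d}\succ0$, and put $g=G^{\rm d}$ and $Y=(G^2)^{\rm o}$. Then $g\succ0$ and*
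$$\operatorname{tr}\big(P^{1/2}(P-g^2)\big)\le\kappa\operatorname{tr}\big(P^{-1/2}Y^2\big).\tag{4}$$
*The inequality is strict if $G\succ0$ and $G^{\rm o}\ne0$.*

The proof is in the appendix. Both sides equal 1 when $G^2$ is the Gram matrix of $s$ unit vectors forming a centred regular simplex.

**Proposition 5.** *Let $R\succ0$ satisfy $R^{\rm d}=I$. Let $X\succeq0$ satisfy $P=X^{\rm d}\succ0$, and put $W=P^{1/4}XP^{1/4}$. Then*
$$\operatorname{tr}\big((I-R^{-1})W\big)\le\kappa\operatorname{tr}\big(P^{-1/2}(X^{\rm o})^2\big),\tag{5}$$
*and the inequality is strict unless $X^{\rm o}=0$.*

*Proof.* Let $G=X^{1/2}$ and $g=G^{\rm d}$. Since $P$ and $g$ are block-diagonal and $R^{\rm d}=I$,
$$0\le\big\|R^{-1/2}P^{1/4}G-R^{1/2}P^{1/4}g\big\|^2=\operatorname{tr}(R^{-1}W)-\operatorname{tr}(P^{1/2}g^2).\tag{6}$$
Also $\operatorname{tr}W=\operatorname{tr}P^{3/2}$. The left side of (5) is therefore at most the left side of (4), which proves (5).

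Equality in (5) forces equality in (6), so $P^{1/4}G=RP^{1/4}g$ and $G$ is invertible. Equality in (4) then forces $G^{\rm o}=0$, and hence $X^{\rm o}=0$. ∎

### *B. A change of density*

**Lemma 6.** *Let $U\subseteq\bigoplus_iV_i$ have dimension $k\ge1$ and project onto every $V_i$. There is an orthogonal projection $X$ of rank $k$ such that $P=X^{\rm d}\succ0$ and $W=P^{1/4}XP^{1/4}$ has range $U$.*

*Proof.* Let $\iota$ be the inclusion of $U$. For $A\succ0$ on $U$, put $W=\iota A\iota^{\sf T}$. The hypothesis gives $W^{\rm d}\succ0$. Consider the function
$$A\longmapsto\ln\det A-\tfrac32\operatorname{tr}\big((W^{\rm d})^{2/3}\big).$$
Since $\operatorname{tr}((W^{\rm d})^{2/3})\ge(\operatorname{tr}A)^{2/3}$, this function tends to $-\infty$ as $A$ leaves the compact subsets of the positive definite cone. It therefore has a maximum, at which
$$A^{-1}=\iota^{\sf T}(W^{\rm d})^{-1/3}\iota=T^{\sf T}T,\qquad\text{where }T=(W^{\rm d})^{-1/6}\iota.$$
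Hence $X=TAT^{\sf T}=(W^{\rm d})^{-1/6}W(W^{\rm d})^{-1/6}$ is an orthogonal projection of rank $k$. Its diagonal part is $P=(W^{\rm d})^{2/3}$, so $W=P^{1/4}XP^{1/4}$. ∎

### *C. Proof of Theorem A*

Let $k=\operatorname{ind}_p+\operatorname{cork}_p$, which we may assume positive. By Lemma 3, $M_p$ is non-positive on a subspace $U\subseteq V$ of dimension $k$.

Replace each $V_i$ by the projection of $U$ to $V_i$, and each $R_a$ by its compression to the smaller space. The formula
$$\langle y,R_a^{-1}y\rangle=\max_z\big(2\langle y,z\rangle-\langle z,R_az\rangle\big)$$
shows that this can only decrease the form (3) on $U$. It also cannot increase $D$, and it preserves $R_a\succ0$ and $R_a^{\rm d}=I$. We use no other property of the $R_a$, so we may assume that $U$ projects onto every $V_i$.

Take $X$, $P$ and $W$ from Lemma 6, and let $W_a$ be the principal block of $W$ on $V_a$. Since $\operatorname{tr}(M_pW)\le0$,
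$$0<\operatorname{tr}P^{3/2}=\operatorname{tr}W\le\sum_{a\in F}\operatorname{tr}\big((I-R_a^{-1})W_a\big).$$
Apply Proposition 5 to each term. At least one term is positive. For that factor the right side of (5) is non-zero, so (5) is strict. With $P_i=X_{ii}$, we obtain
$$\operatorname{tr}P^{3/2}<\kappa\sum_{a\in F}\ \sum_{\substack{i,j\in a\\ i\ne j}}\operatorname{tr}\big(P_i^{-1/2}X_{ij}X_{ji}\big).\tag{7}$$

The summands are non-negative, and each ordered pair $(i,j)$ occurs at most once because $K$ is linear. Since $X^2=X$, we have $\sum_{j\ne i}X_{ij}X_{ji}=P_i-P_i^2$. Thus (7) gives
$$\operatorname{tr}P^{3/2}<\kappa\big(\operatorname{tr}P^{1/2}-\operatorname{tr}P^{3/2}\big).$$
The $D$ eigenvalues of $P$ sum to $k$, so Chebyshev's sum inequality gives $\operatorname{tr}P^{3/2}\ge\frac kD\operatorname{tr}P^{1/2}$. It follows that
$$\frac kD<\frac{\kappa}{1+\kappa}=\frac{s-1}{2s-1}.\qquad∎$$

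## IV. EXTREMAL BELIEFS

**Theorem B.** *Let $s\ge2$ and $N\ge2$.*

*(i) If $s$ is even, there are a linear hypergraph of binary variables, with factors of size at most $s$, and a belief $p\in\Gamma_0$ such that $\operatorname{ind}_p=0$ and*
$$\operatorname{cork}_p=\Big(1-\frac1N\Big)\frac{s-1}{2s-1}\,D.$$

*(ii) For every $s$ and every power of two $q\ge4$, there are a linear hypergraph of $q$-state variables, with factors of size at most $s$, and a belief $p\in\Gamma_0$ such that*
$$\operatorname{cork}_p\ge\frac{q-2}{q-1}\Big(1-\frac1N\Big)\frac{s-1}{2s-1}\,D.$$

*The constant in Theorem A is therefore optimal for every $s$, even for the corank alone.*

### *A. Zero-sum factors*

Call $\xi$ a *spin* if it is uniform on $\{\pm1\}$. Call it a *diluted spin* if it takes the values $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$. We need exchangeable couplings of $r\ge2$ such variables that have sum zero and are invariant under a global change of sign.

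For spins and even $r$, take a uniform balanced sign vector. For diluted spins and any $r$, let $h=\lfloor r/2\rfloor$. With probability $r/(4h)$, arrange $h$ entries $+1$, $h$ entries $-1$ and $r-2h$ zeros uniformly at random. Otherwise take the zero vector. In both cases, distinct coordinates have correlation $-1/(r-1)$.

Given $\varsigma\in\{\pm1\}^r$ and $\theta\in(0,1)$, multiply the coordinates by $\varsigma$. Then mix the resulting law, with weight $\theta$, with the product law. This *zero-sum factor* has full support, the prescribed marginals, and correlation matrix
$$R=(1-\theta)I+\frac{\theta}{r-1}\,(rI-\varsigma\varsigma^{\sf T}).$$
The eigenvalues of $R$ are $1-\theta$ along $\varsigma$ and $\frac{r-1+\theta}{r-1}$ on $\varsigma^\perp$. Hence
$$R^{-1}-I=-\frac{\theta}{r-1+\theta}\,I+\gamma\,\varsigma\varsigma^{\sf T},\qquad\gamma=\frac{\theta}{(1-\theta)(r-1+\theta)}>0.\tag{8}$$

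### *B. The middle of a simplex*

Let $\mathcal T$ be the set of $(s-1)$-element subsets of $\{1,\dots,2s-1\}$. Let $\partial$ be the simplicial coboundary from functions on $\mathcal T$ to functions on $s$-element subsets. Each row and each column of $\partial$ has exactly $s$ non-zero entries, all equal to $\pm1$. A simplex is a cone over the point 1, so a cocycle is freely determined by its values on the subsets containing 1. Therefore
$$\dim\operatorname{Ker}\partial=\binom{2s-2}{s-2}=\frac{s-1}{2s-1}\,|\mathcal T|.\tag{9}$$

Define a hypergraph $K_0$ on $\Omega_0=\mathcal T\times\{1,\dots,N\}$ with two kinds of zero-sum factors.

- For each $s$-element subset $\upsilon$ and each $t$, take the factor $\{(\tau,t):\tau\subset\upsilon\}$. Its signs are given by row $\upsilon$ of $\partial$, and its weight is
$$\theta=\frac{(s-1)(N^2-2)}{1+(s-1)(N^2-1)}\in(0,1).$$
- For each $\tau$ and each pair $t\ne t'$, take the factor $\{(\tau,t),(\tau,t')\}$, with signs $(1,1)$ and weight $1/N$.

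Two distinct members of $\mathcal T$ lie in at most one common $s$-element subset, so $K_0$ is linear.

Let $M_0$ be the matrix (3) formed from these correlation matrices. By (8), the identity and the factors of the first kind contribute
$$\Big(1-\frac{s\theta}{s-1+\theta}\Big)I+\gamma\,\partial^{\sf T}\partial\otimes I=\frac{1}{N^2-1}\,I+\gamma\,\partial^{\sf T}\partial\otimes I.$$
With $J$ the all-ones matrix of size $N$, the factors of the second kind contribute
$$I\otimes\Big(-\frac{N-1}{N+1}I+\frac{N}{N^2-1}\big((N-2)I+J\big)\Big)=\frac{1}{N^2-1}\,\big(N\,I\otimes J-I\big).$$
The scalar terms cancel, leaving
$$M_0=\gamma\,\partial^{\sf T}\partial\otimes I+\frac{N}{N^2-1}\,I\otimes J.\tag{10}$$
Thus $M_0\succeq0$, with kernel $\operatorname{Ker}\partial\otimes\mathbf 1^\perp$. By (9), its nullity is $(1-\frac1N)\frac{s-1}{2s-1}|\Omega_0|$.

*Proof of Theorem B(i).* For even $s$, all these factors can be realized with spins. They then form a positive consistent belief $p$ with $M_p=M_0$ and $D=|\Omega_0|$. Lemma 3 concludes the proof. ∎

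### *C. Larger alphabets*

For odd $s$ we use diluted spins, and pack many of them into one variable.

*Proof of Theorem B(ii).* Write $q=2^{j+1}$ and give $E=\{0,1\}\times\{\pm1\}^j$ the uniform law. Let $\mathcal I$ be the set of the $q-2$ pairs $f=(e,S)$ with $e\in\{0,1\}$ and $\varnothing\ne S\subseteq\{1,\dots,j\}$. For $x=(x^0,\dots,x^j)\in E$, put
$$\xi_f(x)=\mathbf 1_{\{x^0=e\}}\prod_{l\in S}x^l.$$
Each $\xi_f$ is a diluted spin. Together with $(-1)^{x^0}$, the $\xi_f$ form an orthogonal basis of the centred functions on $E$. The functions of $\xi_f$ are spanned by $1$, $\xi_f$ and $\xi_f^2=\mathbf 1_{\{x^0=e\}}$, so
$$\mathbb E[\xi_{f'}\,|\,\xi_f]=0\qquad\text{for }f'\ne f.\tag{11}$$

Take $\Omega=\Omega_0^{\mathcal I}$, and place a copy of $K_0$ on every line parallel to a coordinate axis. Two distinct lines share at most one point, so the resulting hypergraph is linear.

For a factor $a$ on a line in direction $f$, define $p_a$ in two steps. First draw $(\xi_f(x_i))_{i\in a}$ from the corresponding zero-sum factor. Then draw the $x_i$ independently, each uniformly among the states with the prescribed value of $\xi_f$. These laws are positive and have uniform marginals, so they define $p\in\Gamma_0$.

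Consider such a factor. By (11), for $f'\ne f$ the function $\xi_{f'}(x_i)$ is uncorrelated with every function of the other variables. The function $(-1)^{x_i^0}$ is an even function of $\xi_f(x_i)$, so by sign symmetry it is uncorrelated with every $\xi_f(x_{i'})$. Hence $R_a$ preserves each *sector* $\operatorname{span}\{\xi_{f'}(x_i):i\in a\}$. It acts as the identity there if $f'\ne f$, and as the zero-sum correlation matrix if $f'=f$.

On the sector $\operatorname{span}\{\xi_f(x_i):i\in\Omega\}$, the operator $M_p$ is therefore a direct sum of copies of $M_0$, one for each line in direction $f$. Summing over $f$ gives
$$\operatorname{cork}_p\ge(q-2)\Big(1-\frac1N\Big)\frac{s-1}{2s-1}\,|\Omega|.$$
Since $D=(q-1)|\Omega|$, the result follows. ∎

### *D. Loopy graphs*

For binary variables and $s=2$, the strict inequality of Theorem A is the only constraint.

**Theorem C.** *On the complete graph of $n$ binary variables, a pair of non-negative integers $(\nu,k)$ equals $(\operatorname{ind}_p,\operatorname{cork}_p)$ for some $p\in\Gamma_0$ if and only if*
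$$\nu+k\le\lfloor(n-1)/3\rfloor.$$

*Proof.* Necessity is Theorem A. For sufficiency, let $N=\lfloor(n-1)/3\rfloor$ and use the beliefs $p_{ij}=\frac14(1+\eta_{ij}x_ix_j)$ with $|\eta_{ij}|<1$. An edge of correlation $\eta$ contributes
$$A(\eta)(u_i^2+u_j^2)-2B(\eta)u_iu_j,\qquad A(\eta)=\frac{\eta^2}{1-\eta^2},\quad B(\eta)=\frac{\eta}{1-\eta^2},$$
to $\langle u,M_pu\rangle$. Zero correlations give $M_p=I$, which settles the case $N=0$. They also let us ignore all but $3N+1$ vertices.

Label these vertices $o$ and $(t,l)$, with $1\le t\le N$ and $1\le l\le3$. For small $\varepsilon>0$, define $b$ and $\theta$ by
$$b=B(\theta)=\frac{3B(\varepsilon)^2}{1+3NA(\varepsilon)}=3\varepsilon^2+O(\varepsilon^4).$$
Choose the following correlations, all others being zero:

- $\eta_t\in(0,1)$ on the three edges of the triangle $\{(t,l):1\le l\le3\}$;
- $\varepsilon$ between $o$ and every $(t,l)$;
- $-\theta$ between $(t,l)$ and $(t',l)$ for $t\ne t'$.

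The operator $M_p$ commutes with permutations of $l$. It therefore preserves the space of vectors constant on each triangle, and also its orthogonal complement. On that complement, the triangle edges and the edges at $o$ contribute non-negatively. Thus $M_p\succeq(1-O(\varepsilon^2))I$ there, uniformly in the $\eta_t$.

Now let $u$ take the value $u_t$ on triangle $t$, and put $\mu_t=\frac{1-\eta_t}{1+\eta_t}$. Then
$$\begin{aligned}\langle u,M_pu\rangle={}&(1+3NA(\varepsilon))\,u_o^2-6B(\varepsilon)\,u_o\sum_tu_t+3b\sum_{t\ne t'}u_tu_{t'}\\&+3\sum_t\big(\mu_t+A(\varepsilon)+(N-1)A(\theta)\big)u_t^2,\end{aligned}$$
where the sum over $t\ne t'$ runs over ordered pairs. Completing the square in $u_o$ subtracts $3b(\sum_tu_t)^2$. What remains is the diagonal form
$$3\sum_t(\mu_t-\mu_*)u_t^2,\qquad\mu_*=b-A(\varepsilon)-(N-1)A(\theta)=2\varepsilon^2+O(\varepsilon^4).$$
For small $\varepsilon$ we have $\mu_*\in(0,1)$, while each $\mu_t$ ranges freely over $(0,1)$. Choose $\nu$ of the $\mu_t$ below $\mu_*$, $k$ of them equal to $\mu_*$, and the rest above it. ∎

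**Remark.** In [1], the corank on a binary graph is identified with the multiplicity of the root 1 of $\chi_p(\lambda)=\det(\lambda-\mathbf E_p)$. Here $\mathbf E_p$ is the non-backtracking matrix weighted by the correlations. The corank is in fact the geometric multiplicity of this eigenvalue, which can be smaller.

For example, take the Cartesian product of a triangle with the complete graph on four vertices. Put correlation $-\frac12$ along the triangle and $+\frac12$ along the other factor. The signed adjacency matrix $S$ of this 5-regular graph has eigenvalues $4,1,0,-3$, with multiplicities $2,1,6,3$. We have $M_p=\frac23(4I-S)$, so $\operatorname{cork}_p=2$. The weighted Ihara-Bass formula [3] reads in this case
$$\det(I-z\mathbf E_p)=(1-z^2/4)^{18}\,\det\big((1+z^2)I-zS/2\big).$$
So 1 is a root of $\chi_p$ of multiplicity 4. Yet by Theorem A, $\Sigma_4$ is empty on every graph of twelve binary variables.

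## V. GENERAL REGIONS

Since $D\le\dim\Gamma_0$, Theorem A shows that on a linear hypergraph more than half of the directions of $\Gamma_0$ are always positive for $Q_p$. For general regions, the guaranteed fraction is exponentially small in their size.

**Theorem D.** *(i) If all variables are binary and all regions of $K$ have at most $s$ variables, then every $p\in\Gamma_0$ satisfies*
$$\operatorname{ind}_p+\operatorname{cork}_p\le(1-2^{-s})\dim\Gamma_0.$$

*(ii) For every $m\ge1$, there are a simplicial complex on $4m$ binary variables, with regions of size at most $2m$, and a belief $p\in\Gamma_0$ such that*
$$\dim\Gamma_0=11^m-1,\qquad\operatorname{cork}_p=11^m-10^m,\qquad\operatorname{ind}_p=0.$$

*Proof.* (i) For a non-empty maximal region $a$, let $\dot p_a(x_a)=\prod_{i\in a}x_i$, and let $\dot p$ vanish on all other regions. The proper marginals of $\dot p_a$ vanish, so $\dot p\in T_p\Gamma_0$. Since $c_a=1$, these vectors are $Q_p$-positive, and they are mutually $Q_p$-orthogonal. A consistent belief is determined by its laws on the maximal regions, so there are at least $2^{-s}\dim\Gamma_0$ such vectors.

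(ii) For any hypergraph, formula (2) defines a form $\hat Q_p$ on all of $\operatorname{Ker}d=\mathbb Rp\oplus T_p\Gamma_0$. This decomposition is orthogonal for $\hat Q_p$, and $\hat Q_p(p)=\sum_ac_a=1$. So $\hat Q_p$ has the same index and nullity as $Q_p$. On a simplicial complex of binary variables, an element of $\operatorname{Ker}d$ is freely determined by its moments against $\prod_{i\in a}x_i$, one for each region $a$, including $\varnothing$.

Let $K_1$ be the complete graph on four vertices, which has $1+4+6=11$ regions. Let $p^1$ have uniform marginals and all correlations equal to $\frac12$. Then $M_{p^1}=\frac23(4I-J)$, which is positive semidefinite with nullity 1. By Lemma 3, $\hat Q_{p^1}$ is positive semidefinite of rank 10.

Let $K$ be the join of $m$ disjoint copies of $K_1$, whose regions are the sets $a=a_1\sqcup\dots\sqcup a_m$ with $a_l\in K_1$. Put $p_a=p^1_{a_1}\otimes\dots\otimes p^1_{a_m}$. The products $c_{a_1}\cdots c_{a_m}$ satisfy the equations defining $c_a$, so they equal $c_a$. Moment coordinates identify $\operatorname{Ker}d$ for $K$ with the $m$-th tensor power of $\operatorname{Ker}d$ for $K_1$. Under this identification, (2) gives $\hat Q_p=\hat Q_{p^1}^{\otimes m}$.

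This form is positive semidefinite of rank $10^m$ on a space of dimension $11^m$. Lemma 1 concludes the proof. ∎

## VI. CONCLUSION

On linear hypergraphs with factors of size at most $s$, the supremum of $\operatorname{cork}_p/D$ is exactly $\frac{s-1}{2s-1}$, and it is never attained. It increases from $\frac13$ on graphs towards $\frac12$. On general hypergraphs the supremum of $\operatorname{cork}_p/\dim\Gamma_0$ is 1, even among beliefs with a positive semidefinite Hessian.

Two constants remain undetermined. For odd $s$ and binary variables only, our results place the supremum between $\frac{s-2}{2s-3}$ and $\frac{s-1}{2s-1}$. For binary variables and general regions of even size bound $s$, they place the least fraction of positive directions between $2^{-s}$ and $(10/11)^{s/2}$.

## APPENDIX. THE TRACE INEQUALITY

*Proof of Lemma 4.* Suppose $gx=0$ for a vector $x$ in one block. Then $\langle x,Gx\rangle=0$, so $Gx=0$ and $\langle x,Px\rangle=0$, which forces $x=0$. Hence $g\succ0$.

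Put
$$H=G^{\rm o},\qquad\sigma=\big((H^2)^{\rm d}\big)^{1/2},\qquad\alpha=s^{-1/2},\qquad\beta=\kappa^{1/2}.$$
Then $\alpha^2+\beta^2=1$ and $P=g^2+\sigma^2$. The left side of (4) is $\Lambda=\operatorname{tr}(P^{1/2}\sigma^2)$. We may assume $H\ne0$, so that $\Lambda>0$.

Define the block-diagonal operator $\ell=\beta g+\alpha\sigma\succ0$ and the numbers
$$u=\operatorname{tr}(\ell\sigma^2),\qquad v=\operatorname{tr}\sigma^3,\qquad w=\operatorname{tr}(\sigma^2\ell^{-1}\sigma^2).$$
They satisfy
$$\Delta:=\alpha^2u-2\alpha v+w=\big\|\alpha\ell^{1/2}\sigma-\ell^{-1/2}\sigma^2\big\|^2\ge0.$$
We will show that $u+\Delta$ lies between $\Lambda$ and $\beta\operatorname{tr}(HY)$.

*Step 1: a positive operator.* Each block row of $H$ has at most $s-1$ non-zero blocks. By the Cauchy-Schwarz inequality,
$$|Hx|^2\le(s-1)\sum_{i\ne j}|H_{ij}x_j|^2=(s-1)|\sigma x|^2.$$
Thus $H^2\preceq(s-1)\sigma^2$. The square root is operator monotone, so $-H\preceq|H|\preceq\sqrt{s-1}\,\sigma$. Consequently
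$$Z:=H+\beta\ell=\kappa G+\tfrac1s\big(H+\sqrt{s-1}\,\sigma\big)\succeq\kappa G\succeq0.$$

*Step 2: a lower bound for $\operatorname{tr}(HY)$.* Let $B=\beta^{-1}\ell^{-1}\sigma^2$, which is block-diagonal, and put
$$\epsilon=\operatorname{tr}\big((H-B)^{\sf T}Z(H-B)\big)\ge0.$$
If $G\succ0$, then $\epsilon>0$, because $Z\succ0$ and $H\ne B$. In the expansion of $\epsilon$, the terms linear in $H$ have zero trace, and $H^2$ may be replaced by $\sigma^2$ against block-diagonal operators. This gives
$$\epsilon=\operatorname{tr}H^3+\beta u-w/\beta.$$
In the same way, using $g=(\ell-\alpha\sigma)/\beta$,
$$\operatorname{tr}(HY)=\operatorname{tr}(HG^2)=2\operatorname{tr}(g\sigma^2)+\operatorname{tr}H^3=\tfrac2\beta(u-\alpha v)+\operatorname{tr}H^3.$$
Eliminating $\operatorname{tr}H^3$ yields
$$\beta\operatorname{tr}(HY)=u+\Delta+\beta\epsilon.\tag{12}$$

*Step 3: an upper bound for $\Lambda$.* Let $\mathcal L(A)=\ell A+A\ell$. Its inverse $\mathcal L^{-1}(A)=\int_0^\infty e^{-t\ell}Ae^{-t\ell}\,dt$ preserves positivity. Applying $\mathcal L^{-1}$ to
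$$0\preceq(P^{1/2}-\ell)^2=P-\mathcal L(P^{1/2})+\ell^2$$
gives $P^{1/2}\preceq\frac12\ell+\mathcal L^{-1}(P)$. Moreover,
$$\kappa P=(\ell-\alpha\sigma)^2+\beta^2\sigma^2=\ell^2-\alpha\mathcal L(\sigma)+\sigma^2.$$
It follows that
$$\Lambda\le\frac u2+\frac1\kappa\Big(\frac u2-\alpha v+\operatorname{tr}\big(\sigma^2\mathcal L^{-1}(\sigma^2)\big)\Big).$$
In an orthonormal eigenbasis of $\ell$, with eigenvalues $\ell_x$,
$$\operatorname{tr}\big(\sigma^2\mathcal L^{-1}(\sigma^2)\big)=\sum_{x,y}\frac{(\sigma^2)_{xy}^2}{\ell_x+\ell_y}\le\frac14\sum_{x,y}(\sigma^2)_{xy}^2\Big(\frac1{\ell_x}+\frac1{\ell_y}\Big)=\frac w2.$$
Since $u-2\alpha v+w=\Delta+\kappa u$ and $\kappa\ge\frac12$, we obtain
$$\Lambda\le u+\frac{\Delta}{2\kappa}\le u+\Delta.\tag{13}$$

*Step 4: conclusion.* Combine (12) and (13) with the Cauchy-Schwarz inequality:
$$\Lambda+\beta\epsilon\le\beta\operatorname{tr}(HY)\le\beta\,\|P^{1/4}H\|\,\|P^{-1/4}Y\|=\beta\,\Lambda^{1/2}\operatorname{tr}\big(P^{-1/2}Y^2\big)^{1/2}.$$
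Dividing by $\Lambda^{1/2}$ and squaring gives (4). The inequality is strict when $\epsilon>0$, and in particular when $G\succ0$. ∎
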